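\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Rest}{\mathcal R_{\mathrm{est}}}
\newcommand{\Rpred}{\mathcal R_{\mathrm{pred}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}
\allowdisplaybreaks

\title{\textbf{The exact minimax risk of PLS regression with $K$ components}}
\author{Claude}
\date{Autonomous unpublished manuscript}

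\begin{document}
\maketitle

\begin{abstract}
Existing bounds compare the Partial Least Squares (PLS) estimator with its population version at the rate $1/n$, with constants that depend on the conditioning of the Krylov basis and can be arbitrarily large. We determine what can be guaranteed without such constants. Over designs of bounded spectral radius and trace at most $d$, and over bounded regression vectors, the minimax risk for the population PLS vector with $K$ components has order $K^{-2}(\tau^2d/n)^{1/(2K+1)}$, where $\tau$ is the noise level. We give this risk in closed form, up to a factor $1+O(\ln K/K)$. For fixed designs, four times the same expression is the smallest variance term in a prediction bound for any estimator built on $K$ PLS components, even when the PLS model holds exactly. No fixed number of additional components improves the exponent. The Ridge PLS estimator of Castelli, Gannaz and Marteau attains the optimal rate for $K$ up to order $\ln n$. The proofs rest on a sharp inequality that controls the degeneracy of a Krylov space by its bias.
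\end{abstract}

\textbf{\textit{Keywords}}: \textit{Partial least squares; minimax risk; Krylov spaces; Ridge regularization; orthogonal polynomials}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
with $X\in\RR^{n\times p}$ and $p$ possibly much larger than $n$. Partial Least Squares (PLS) regresses $Y$ on a few components which are themselves computed from $Y$. With $K$ components, it aims at the vector $\bar\beta$ that the same algorithm would return from the population covariances. Its error thus consists of a bias, the distance from $\bar\beta$ to $\beta$, and a variance term, the distance from the estimator to $\bar\beta$.

Castelli, Gannaz and Marteau \cite{CGM} bounded the variance term non-asymptotically under a signal-to-noise condition. They showed by simulation that PLS deteriorates when this condition fails, and they removed the condition by a Ridge step. Both of their bounds have the form $\tau^2/n$ times a function of the unknown Krylov basis. This function is unbounded, even in dimension $K+1$ and for $\|\beta\|\le1$. One is left asking how large the variance term can really be, whether a better regularization would control it, and how it grows with $K$.

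This paper answers the three questions. Suppose that $\|\beta\|\le1$ and that the Gram matrix has spectral radius at most $1$ and trace at most $d$. Put
\begin{equation}\label{eq:omega}
N=2K+1,\qquad \delta=\tau\sqrt{\frac dn},\qquad
\omega(\delta)=\frac1{N\cosh\big(N^{-1}\ln(1/\delta)\big)}.
\end{equation}
We prove that the minimax risk for $\bar\beta$ is $\omega(\delta)^2/4$. We also prove that, for fixed designs, the best variance term in a prediction bound for a $K$-component estimator is $\omega(\delta)^2$. Both statements are non-asymptotic and hold up to a factor which is bounded and tends to one as $K$ grows. For fixed $K$ and $d$, the uniform rate is therefore $n^{-1/(2K+1)}$: it is $n^{-1/3}$ for one component, $n^{-1/5}$ for two, and so on. For the worst $K$ it is only $(\ln n)^{-2}$.

Section \ref{s:PLS} recalls the estimators and reviews earlier work. Section \ref{s:main} states and discusses the main results. Section \ref{s:ridge} applies them to the PLS and Ridge PLS estimators. The proofs occupy Appendices \ref{s:tech}, \ref{s:proof} and \ref{s:proofridge}.

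We write $\hat\Sigma=X^TX/n$ and $\hat\sigma=X^TY/n$, and we treat two settings. In the \emph{fixed design}, $X$ is deterministic and $\Sigma=\hat\Sigma$. In the \emph{random design}, the rows of $X$ are i.i.d.\ $\mathcal N_p(0,\Sigma)$ and independent of $\varepsilon$. In that case we assume $\tau\ge1$; for smaller $\tau$, our constants would depend on $\tau$. In both settings, $\sigma=\Sigma\beta$, and errors are measured by the prediction norm $\|v\|_\Sigma^2=v^T\Sigma v$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\rho(\cdot)$, $\rho_{\min}(\cdot)$ are the extreme eigenvalues. The letters $c,C$ denote positive universal constants, which may change from line to line.

\section{The PLS estimator}\label{s:PLS}

\subsection{Krylov representation and regularization}

Let $\hat\G$ and $\G$ be the column spaces of
\[
\hat G=(\hat\sigma,\hat\Sigma\hat\sigma,\dots,\hat\Sigma^{K-1}\hat\sigma)
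\quad\text{and}\quad G=(\sigma,\Sigma\sigma,\dots,\Sigma^{K-1}\sigma).
\]
By Helland's representation \cite{Helland}, the PLS estimator and its population version are
\[
\hat\beta=\argmin_{v\in\hat\G}\|Y-Xv\|^2,\qquad
\bar\beta=\argmin_{v\in\G}\|\beta-v\|_\Sigma^2 .
\]
They are $K$-th iterates of the conjugate gradient method, and they are well defined whatever the ranks of $\hat G$ and $G$. We call $b=\|\beta-\bar\beta\|_\Sigma$ the \emph{bias}. The PLS model with $K$ components corresponds to $b=0$.

Two regularized estimators will appear. The Ridge PLS estimator of \cite{CGM} penalizes the Krylov coordinates:
\begin{equation}\label{eq:ridge}
\hat\beta_\alpha=\hat G\big(\hat G^T\hat\Sigma\hat G+\diag(\alpha_1,\dots,\alpha_K)\big)^{-1}\hat G^T\hat\sigma .
\end{equation}
The \emph{shifted} PLS estimator penalizes the regression vector:
\begin{equation}\label{eq:shift}
\hat\beta^{(\gamma)}=\argmin_{v\in\hat\G}\Big\{\frac1n\|Y-Xv\|^2+\gamma\|v\|^2\Big\}.
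\end{equation}
It is obtained by $K$ conjugate gradient steps on $(\hat\Sigma+\gamma I)v=\hat\sigma$.

\subsection{Known bounds}

The comparison of $\hat\beta$ with $\bar\beta$ is a recurring question in the theory of PLS. It is studied for functional data in \cite{DH}, for dependent data in \cite{Singer}, and in high-dimensional asymptotics with $b=0$ in \cite{CF}. Finocchio and Krivobokova \cite{FK} give a perturbation bound in terms of a condition number of the Krylov space. Castelli \cite{Cas} bounds the error on $\G$ in terms of the condition number of $\Theta=G^T\Sigma G$.

The closest work is \cite{CGM}, which follows the one-component study \cite{CMG}. Write $\bar\beta=G\Lambda$, $D=\diag(\Theta)$ and $R=D^{-1/2}\Theta D^{-1/2}$. For a fixed design with $R$ invertible, Theorems 3.1 and 4.1 of \cite{CGM} bound the prediction error by $2b^2$ plus a variance term of order $\tau^2/n$. That term involves $\mathrm{Cond}(R)^4$, $\mathrm{Cond}(D)$, $\|\Lambda\|^2$ and traces of powers of $\Sigma$. None of these results is uniform in $\Sigma$ and $\beta$, and we know of no minimax lower bound for $\bar\beta$.

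Another line of work lets $K$ depend on the data and obtains optimal rates for $\beta$ itself \cite{BK,HR,BCT}, without comparing the $K$-th iterate with its population version. Lu, Goodhill and Hu \cite{LGH} choose a vector of $\hat\G$ by leave-one-out and approach the best risk available in that space. Our prediction lower bound applies to every vector of $\hat\G$. In numerical analysis, it is known that conjugate gradient iterates can depend discontinuously on the data \cite{ELP}, and that the worst-case noiseless error is $b=1/(2K+1)$ \cite{Nem}. The latter is the value of \eqref{eq:omega} at $\delta=1$.

\section{Theoretical results}\label{s:main}

\subsection{Non-asymptotic analysis}

Throughout, $K\ge1$, $d\le\min(n,p)$ is a positive integer, and $N,\delta,\omega$ are as in \eqref{eq:omega}, with $\delta\le1$. Our only assumption on the model is a normalization.

\textbf{Assumption H.1.} \textit{We have $\rho(\Sigma)\le1$, $\Tr(\Sigma)\le d$ and $\|\beta\|\le1$.}

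The case $\rho(\Sigma)\le\varrho$, $\Tr(\Sigma)\le\varrho d$, $\|\beta\|\le B$ reduces to this one: divide $\tau^2$ by $\varrho B^2$ and multiply the risks by $\varrho B^2$. Define
\[
\Rest=\inf_{\tilde\beta}\ \sup\ \EE\|\tilde\beta-\bar\beta\|_\Sigma^2,\qquad
\Rpred=\inf_{\tilde\beta\in\hat\G}\ \sup\ \big\{\EE\|\tilde\beta-\beta\|_\Sigma^2-b^2\big\}.
\]
The suprema run over all designs and vectors $\beta$ satisfying H.1. The first infimum runs over all functions of $(X,Y)$. The second runs over those with values in $\hat\G$, such as $\hat\beta$, $\hat\beta_\alpha$ and $\hat\beta^{(\gamma)}$ with any tuning. To obtain exact constants, we let $K$ grow at most as a small power of $n/(\tau^2d)$.

\textbf{Assumption H.2.} \textit{We have $K<d$ and $\delta\le N^{-10}$.}

\begin{theorem}\label{th:main}
Suppose that H.2 holds.
\begin{enumerate}
\item[(a)] In the fixed design and in the random design,
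\[
N^{-C/N}\,\frac{\omega(\delta)^2}4\ \le\ \Rest\ \le\ N^{C/N}\,\frac{\omega(\delta)^2}4 .
\]
\item[(b)] In both designs, under H.1, the estimator \eqref{eq:shift} with $\gamma=N\delta$ satisfies
\[
\EE\|\hat\beta^{(\gamma)}-\beta\|_\Sigma^2\le\min_{v\in\G}\|\beta-v\|_\Sigma^2+N^{C/N}\omega(\delta)^2 .
\]
\item[(c)] There are a fixed design and a vector $\beta$ satisfying H.1, with $\beta\in\G$ and $\dim\G=K$, such that
\[
\EE\min_{v\in\hat\G}\|v-\beta\|_\Sigma^2\ge N^{-C/N}\omega(\delta)^2 .
\]
\end{enumerate}
In particular, $N^{-C/N}\le\Rpred/\omega(\delta)^2\le N^{C/N}$ in the fixed design.
\end{theorem}

The factor $N^{C/N}$ is bounded, and it equals $1+O(\ln K/K)$ as $K\to\infty$, uniformly in the other parameters. Since $b=0$ in (c), a constant larger than one in front of the bias would not reduce the variance term.

For rates alone, H.2 can be relaxed and a single value of $\gamma$ serves all $K$.

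\begin{theorem}\label{th:rate}
In both designs, under H.1 and for every $K\ge1$,
\[
\EE\|\hat\beta^{(\delta)}-\bar\beta\|_\Sigma^2\le C\big(\omega(\delta)^2+\delta\big),\qquad
\EE\|\hat\beta^{(\delta)}-\beta\|_\Sigma^2\le b^2+C\big(\omega(\delta)^2+\delta\big).
\]
If $K<d$ and $N^2\delta\le1$, then
\[
\frac c{K^2}\Big(\frac{\tau^2d}n\Big)^{\frac1{2K+1}}\le\Rest\le\frac C{K^2}\Big(\frac{\tau^2d}n\Big)^{\frac1{2K+1}} .
\]
\end{theorem}

All our upper bounds come from the following deterministic inequality.

\begin{theorem}\label{th:key}
Let $\rho(\Sigma)\le1$ and $\|\beta\|\le1$. Then $b\le1/N$. If $b>0$, every polynomial $q$ of degree at most $K$ satisfies
\[
\max_{0\le\lambda\le1}|q(\lambda)|\le2N\,\Gamma(b)\,\|q(\Sigma)\beta\|_\Sigma,
\qquad\text{where}\quad \Gamma(b)=\exp\Big(N\arcosh\frac1{Nb}\Big).
\]
\end{theorem}

\subsection{Discussion}

Theorem \ref{th:key} says that a Krylov basis can be nearly degenerate only if the bias is small. With \eqref{eq:cheb} below, it gives for instance $\rho_{\min}(\Theta)\ge(2N7^K\Gamma(b))^{-2}$. This creates two regimes. If $\delta\,\Gamma(b)$ is small, up to powers of $N$, the signal dominates the noise in every Krylov direction. The vector $\bar\beta$ can then be estimated with squared error $O_K(\delta^2b^{-4K})$, by Proposition \ref{p:stab}(i). Otherwise $b$ itself is small. The boundary $\delta\,\Gamma(b)=1$ is exactly $b=\omega(\delta)$.

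The least favorable design is simple. The signal lies on $K$ small eigenvalues, placed at Chebyshev nodes, and the leading eigenspace carries a signal too weak to detect. Depending on that weak signal, PLS does or does not spend a component on the leading eigenspace. For fixed $K$, the condition number of the design is only of order $\delta^{-2/N}$. The design varies with $n$, so our bounds are compatible with $1/n$ asymptotics at a fixed $(\Sigma,\beta)$. They show that these asymptotics are not uniform, and that no regularization makes them so.

The risk is not monotone in $K$. The function $u/\cosh u$ has maximum $0.6627\ldots$, attained at $u=1.1996\ldots$. Hence, if $\delta\to0$ and $d\ge\ln(1/\delta)$,
\[
\max_{K<d}\ \Rest\sim\bigg(\frac{0.6627\ldots}{\ln(n/(\tau^2d))}\bigg)^2,
\]
and this value is reached for $K\approx0.208\ln(n/(\tau^2d))$. Here the values of $K$ excluded by H.2 contribute $O(\delta^{1/5})$, by Theorem \ref{th:rate}. The population PLS path can thus be estimated consistently, uniformly in $K$, but only at a logarithmic rate.

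Since the noise costs one component in this example, one may hope to repair the prediction by fitting a few more. This does not change the exponent.

\begin{proposition}\label{p:more}
Let $K\le L\le d/3$ and $L^5\tau^2/n\le c$. There are a fixed design and a vector $\beta$ satisfying H.1, with $\beta\in\G$, such that with probability at least $1/2$,
\[
\|v-\beta\|_\Sigma^2\ge\frac c{L^2}\Big(\frac{\tau^2}n\Big)^{\frac1{2K+1}}
\quad\text{for all }v\in\mathrm{span}(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{L-1}\hat\sigma).
\]
\end{proposition}

The usual rate $\delta$ for predicting over the unit ball remains available: Theorem \ref{th:rate} gives it with about $\delta^{-1/2}$ components. Proposition \ref{p:more} shows that the dimension of the population Krylov space does not tell how many components are needed.

\section{Optimality of the PLS and Ridge PLS estimators}\label{s:ridge}

We return to the two estimators of \cite{CGM}, in the fixed design. For $\rho(\Sigma)=1$ and a level $\eta\in(0,1)$, the penalties prescribed there are
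\begin{equation}\label{eq:alpha}
\alpha_i=16K\big(1+2\sqrt x+2x\big)\frac{\tau^2}n\Tr(\Sigma^i),\qquad x=\ln(6K/\eta).
\end{equation}

\begin{theorem}\label{th:ridge}
Consider a fixed design satisfying H.1.
\begin{enumerate}
\item[(a)] If $\mathrm{rank}(X)\le d$, then $\EE\|\hat\beta-\bar\beta\|_\Sigma^2\le C(\omega(\delta)^2+\delta^2)$.
\item[(b)] Suppose that $\rho(\Sigma)=1$ and $49^K\sqrt{\alpha_1}\le1$, with $\alpha$ given by \eqref{eq:alpha}. Then, with probability at least $1-\eta$,
\[
\|\hat\beta_\alpha-\bar\beta\|_\Sigma^2\le C\big(\ln(e/\eta)\big)^{1/N}\omega(\delta)^2 .
\]
\end{enumerate}
\end{theorem}

Since $\|\tilde\beta-\beta\|_\Sigma^2\le2b^2+2\|\tilde\beta-\bar\beta\|_\Sigma^2$, this gives prediction bounds of the same form as in \cite{CGM}. They involve none of $R$, $D$ and $\Lambda$, and they need neither the invertibility of $R$ nor a signal-to-noise condition. By Theorem \ref{th:main}, their rate cannot be improved. The condition in (b) allows $K$ up to a multiple of $\ln(1/\delta)$.

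The rank condition in (a) cannot be dropped. Take $p=n$, $\Sigma=\diag(1,1/n,\dots,1/n)$, $\beta=0$ and $K\ge2$. Then $\Tr(\Sigma)\le2$, but PLS interpolates the data and has risk $\tau^2$. In the worst case, the benefit of the Ridge step is thus to replace the rank by the trace.

\section{Conclusion}

The worst-case variability of PLS with $K$ components is described by the single function \eqref{eq:omega}. It gives the minimax risk for the population PLS vector and the best variance term in prediction. The instability reported in \cite{CGM} is therefore inherent in the problem, and the Ridge step proposed there is rate optimal for moderate $K$. We have not determined the exact constants for fixed $K$, and we have proved the prediction lower bounds for fixed designs only.

\appendix
\section{Preliminary technical results}\label{s:tech}

\subsection{Notation and elementary facts}

Extend $\omega$ by $\omega(0)=0$ and $\omega(t)=1/N$ for $t\ge1$. It is nondecreasing, and
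\begin{equation}\label{eq:om1}
\omega(At)\le A^{1/N}\omega(t)\quad(A\ge1),\qquad
\frac{t^{1/N}}N\le\omega(t)\le\frac{2t^{1/N}}N\quad(t\le1).
\end{equation}
Since $t/\omega(t)^2\le N^2t^{1-2/N}$ and $N^{1/N}$ is bounded,
\begin{equation}\label{eq:om2}
t\le C\omega(t)^2\ \text{ if }t\le N^{-2},\qquad t\le CN^{-8}\omega(t)^2\ \text{ if }t\le N^{-10}.
\end{equation}
Writing $b=1/(N\cosh u)$, we have $\Gamma(b)=e^{Nu}$. Hence $b^{-2}\le N^2\Gamma(b)$, and $b^2\Gamma(b)$ decreases with $b$. As $\Gamma(\omega(t))=1/t$ for $0<t\le1$, we obtain
\begin{equation}\label{eq:star}
\omega(t)<b\le1/N\quad\Longrightarrow\quad t\,\Gamma(b)\le\big(\omega(t)/b\big)^2<1 .
\end{equation}

We use the polynomial description of PLS; see for instance \cite{BGL}. Let $\Pol$ be the space of polynomials of degree at most $K$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. Call a pair $(\Sigma,\beta)$ \emph{admissible} if $\Sigma$ is positive semi-definite, $\rho(\Sigma)\le1$ and $\|\beta\|\le1$. Its \emph{spectral measure} $\mu$ is defined by $\int g\,d\mu=\beta^T\Sigma g(\Sigma)\beta$. The measures obtained in this way, in arbitrary dimension, are exactly the finitely supported measures on $(0,1]$ with $\int\lambda^{-1}d\mu\le1$. The norm of $L^2(\mu)$ is $\|q\|_\mu=\|q(\Sigma)\beta\|_\Sigma$, so that
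\[
b=\min\{\|q\|_\mu:\ q\in\Pol,\ q(0)=1\}.
\]
A minimizer $r$ is called a residual polynomial. It satisfies $\bar\beta=\beta-r(\Sigma)\beta$ and
\begin{equation}\label{eq:orth}
\langle r,h\rangle_\mu=0\quad\text{for all }h\in\Pol\text{ with }h(0)=0 .
\end{equation}
The Euclidean error of conjugate gradients is nonincreasing \cite[Theorem 6:3]{HS}. Applied on the range of $\Sigma$, this gives
\begin{equation}\label{eq:HS}
\|\beta-\bar\beta\|\le\|\beta\|.
\end{equation}

We denote the Chebyshev polynomials by $T_j$ and $U_j$. The Markov inequalities \cite{Riv} state that a polynomial $q$ of degree at most $k$ satisfies
\begin{equation}\label{eq:markov}
\frac{\|q^{(j)}\|_\infty}{j!}\le\frac{(2k)^{2j}}{(2j)!}\,\|q\|_\infty .
\end{equation}
If $q=\sum_{i\le k}q_i\lambda^i$ and $\xi_0,\dots,\xi_k$ are the zeros of $T_{k+1}(2\lambda-1)$, we also have
\begin{equation}\label{eq:cheb}
\|q\|_\infty^2\le2\sum_{i=0}^kq(\xi_i)^2,\qquad \sum_{i=0}^k|q_i|\le7^k\|q\|_\infty .
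\end{equation}
To see this, write $q=\sum_jc_jT_j(2\lambda-1)$. Discrete orthogonality gives $\sum_iq(\xi_i)^2=(k+1)(c_0^2+\frac12\sum_{j\ge1}c_j^2)$, and the first bound follows by Cauchy--Schwarz. For the second, use $|c_0|\le\|q\|_\infty$ and $|c_j|\le2\|q\|_\infty$, and note that for $j\geq1$ the absolute coefficients of $T_j(2\lambda-1)$ sum to $T_j(3)\le6^j/2$.

\subsection{Proof of Theorem \ref{th:key}}

Assume $b>0$, so that $\mu$ has at least $K+1$ atoms. Let $\tilde\mu$ be the symmetric measure on $[-1,1]$ whose image under $x\mapsto x^2$ is $\mu$. It has at least $N+1$ atoms. Its orthonormal polynomials $P_0,\dots,P_N$, with positive leading coefficients, have the parity of their index and satisfy
\begin{equation}\label{eq:rec}
xP_j=a_{j+1}P_{j+1}+a_jP_{j-1}\qquad(0\le j<N),
\end{equation}
where $a_0=0$ and $a_1,\dots,a_N>0$. Expanding $q(x^2)$ on the even $P_j$ gives
\begin{equation}\label{eq:kernel}
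q(x^2)^2\le\|q\|_\mu^2\sum_{k=0}^KP_{2k}(x)^2,\qquad b^{-2}=\sum_{k=0}^KP_{2k}(0)^2 .
\end{equation}

\paragraph{Parametrization.}
Put $c_j=|P_j(0)|$ for even $j$ and $c_j=|\int x^{-1}P_j\,d\tilde\mu|$ for odd $j$. For odd $j$, evaluate \eqref{eq:rec} at $0$. For even $j$, divide it by $x$ and integrate. This yields $a_1c_0c_1=1$ and $a_{j+1}c_{j+1}=a_jc_{j-1}$ for $1\le j<N$. With \eqref{eq:kernel} and Bessel's inequality, we get
\begin{equation}\label{eq:c}
a_jc_{j-1}c_j=1\quad(1\le j\le N),\qquad \sum_{j\text{ even}}c_j^2=b^{-2},\qquad \sum_{j\text{ odd}}c_j^2\le\int x^{-2}d\tilde\mu\le1 .
\end{equation}

The constraint on the support enters through the classical chain sequence parameters \cite{Chi}. The zeros of $P_1,\dots,P_N$ lie in $(-1,1)$, so $P_j(1)>0$. Let $g_0=0$ and $g_j=a_jP_{j-1}(1)/P_j(1)>0$ for $1\le j\le N$. By \eqref{eq:rec}, $1-g_j=a_{j+1}P_{j+1}(1)/P_j(1)>0$ for $j<N$. Therefore
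\[
a_j^2=(1-g_{j-1})g_j\qquad(1\le j\le N).
\]
Moreover $g_N\le1$. Indeed, $xP_N-a_NP_{N-1}$ is orthogonal to all polynomials of lower degree, so its zeros lie in $[-1,1]$ and its value at $1$ is nonnegative.

By \eqref{eq:c}, the numbers $(1-g_{j-1})c_{j-1}^2$ and $g_jc_j^2$ have product $1$. Let $m_j$ be the one in which $c$ has an even index. Then $\sum_{j=1}^Nm_j=b^{-2}$ and $\sum_{j=1}^Nm_j^{-1}\le1$. Also, for $1\le j<N$, the ratio $m_{j+1}/m_j$ is $(1-g_j)/g_j$ or its inverse. With $s_j=\ln(bm_j)$, this gives
\begin{equation}\label{eq:cosh}
\sum_{j=1}^N\cosh s_j\le\frac1b,\qquad \max\Big(\frac{g_j}{1-g_j},\frac{1-g_j}{g_j}\Big)=e^{|s_{j+1}-s_j|}.
\end{equation}
In particular $b\le1/N$. Write $1/b=N\cosh u$ with $u\ge0$.

\paragraph{Growth of the polynomials.}
Fix $|x|<1$ and put
\[
Q_j=(1-g_{j-1})P_{j-1}^2+g_jP_j^2-2xa_jP_{j-1}P_j\qquad(1\le j\le N).
\]
Since $a_1P_1=xP_0$, we have $Q_1=(1-x^2)P_0^2=(1-x^2)m_1$. For $1\le j<N$, set
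\[
F_j=xg_jP_j-a_jP_{j-1}=a_{j+1}P_{j+1}-x(1-g_j)P_j,
\]
where the second equality is \eqref{eq:rec}. Squaring the two expressions shows that
\[
Q_j=\frac{F_j^2}{g_j}+g_j(1-x^2)P_j^2,\qquad
Q_{j+1}=\frac{F_j^2}{1-g_j}+(1-g_j)(1-x^2)P_j^2 .
\]
These identities are a real form of the Szeg\H{o} recursion. They imply $Q_{j+1}\le e^{|s_{j+1}-s_j|}Q_j$ and $(1-x^2)P_j^2\le Q_j+Q_{j+1}$. Consequently,
\[
\sum_{k=0}^KP_{2k}(x)^2\le\sum_{j=1}^N\frac{Q_j}{1-x^2}
\le\frac Nb\exp\Big(s_1+\sum_{j<N}|s_{j+1}-s_j|\Big)
\le\frac Nb\exp\Big(\sum_{j\le N}|s_j|+\sum_{j<N}|s_j|\Big).
\]

\paragraph{End of the proof.}
By \eqref{eq:cosh} and Jensen's inequality, $\sum_{j\le N}|s_j|\le Nu$. Next, $\sum_{j<N}\cosh s_j\le N\cosh u-1$, while $\cosh s\ge\cosh u+(|s|-u)\sinh u$ by convexity. For $u>0$, this gives
\[
\sum_{j<N}(|s_j|-u)\le\frac{\cosh u-1}{\sinh u}\le1 .
\]
For $u=0$, all the $s_j$ vanish and the sum is again at most $1$. Since $1/b\le Ne^u$, we conclude that $\sum_kP_{2k}(x)^2\le eN^2e^{2Nu}$. This extends to $|x|=1$ by continuity, and \eqref{eq:kernel} proves the theorem. \qed

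\subsection{A residual polynomial of moderate size}

The residual polynomial can be very large on $[0,1]$. The next lemma provides a substitute.

\begin{lemma}\label{l:stable}
Let $(\Sigma,\beta)$ be admissible, $t>0$ and $w=\omega(N^3t)$. There is $q\in\Pol$ with $q(0)=1$ and
\[
\|q\|_\mu^2+t^2\|q\|_\infty^2\le\max\big(w^2,\ b^2+w^2/N\big)+2t^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ put mass $2$ on each zero of $T_{K+1}(2\lambda-1)$. By \eqref{eq:cheb}, $\|q\|_\infty^2\le\|q\|_\nu^2\le(N+1)\|q\|_\infty^2$ on $\Pol$. The logarithmic derivative of $T_{K+1}(2\lambda-1)$ at $0$ gives $\int\lambda^{-1}d\nu=(N+1)^2$.

Put $\mu_t=\mu+t^2\nu$ and $\kappa=1+(N+1)^2t^2$. Let $q$ minimize $\|q\|_{\mu_t}^2$ under $q(0)=1$, and let $m$ be the minimum. It suffices to bound $m$. The measure $\mu_t/\kappa$ comes from an admissible pair, whose bias is $b_t=\sqrt{m/\kappa}$. Since $w\le1/N$, we have $\kappa w^2\le w^2+2t^2$. This settles the case $b_t\le w$.

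Suppose that $b_t>w$. Apply Theorem \ref{th:key} to $\mu_t/\kappa$ and to a residual polynomial $r$ of $\mu$. As $4(N+1)\le N^3$,
\[
t^2\|r\|_\nu^2\le\theta\|r\|_{\mu_t}^2,\qquad\text{with }\theta=\big(N^3t\,\Gamma(b_t)\big)^2/N .
\]
By \eqref{eq:star}, $\theta<1$ and $\theta b_t^2\le w^2/N$. Thus $b^2=\|r\|_\mu^2\ge(1-\theta)\|r\|_{\mu_t}^2\ge(1-\theta)m$, and $m\le b^2+\theta\kappa b_t^2\le b^2+\kappa w^2/N$.
\end{proof}

\subsection{Perturbation of the population PLS vector}

Here $(\Sigma,\beta)$ and $(\Sigma',\beta')$ are admissible pairs \emph{at distance at most $t$}, meaning that $\|\Sigma-\Sigma'\|\le t$ and $\|\sigma-\sigma'\|\le t$. Primes mark the objects attached to the second pair. We have
\begin{equation}\label{eq:diff}
\|\Sigma(\beta'-\beta)\|\le2t,\qquad\|\Sigma'(\beta'-\beta)\|\le2t,\qquad\|\beta'-\beta\|_\Sigma\le2\sqrt t .
\end{equation}
For $q\in\Pol$, write $q=q(0)+\lambda\pi(\lambda)$ and $z_q=\pi(\Sigma')\sigma'-\pi(\Sigma)\sigma$, so that
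\begin{equation}\label{eq:z}
q(\Sigma')\beta'-q(\Sigma)\beta=q(0)(\beta'-\beta)+z_q .
\end{equation}

\begin{lemma}\label{l:pert}
For every $q\in\Pol$:
\begin{enumerate}
\item[(a)] $\|z_q\|\le N^5t\|q\|_\infty/8$;
\item[(b)] $\|q(\Sigma)\beta\|^2\le q(0)^2+N^2\|q\|_\infty\|q\|_\mu$;
\item[(c)] if $b>0$, then $\big|\|q\|_{\mu'}-\|q\|_\mu\big|\le N^6t\,\Gamma(b)\|q\|_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:markov}, $\|\pi\|_\infty\le2K^2\|q\|_\infty$. For symmetric matrices $A,B$ of norm at most one, the Chebyshev recurrence gives
\[
T_j(A)-T_j(B)=U_{j-1}(A)(A-B)+2\sum_{i=1}^{j-1}U_{j-1-i}(A)(A-B)T_i(B),
\]
whose norm is at most $j^2\|A-B\|$. Expanding $\pi$ on the $T_j(2\lambda-1)$, we find
\[
\|z_q\|\le t\|\pi\|_\infty\Big(1+4\sum_{j<K}j^2\Big)\le2K^3t\|\pi\|_\infty\le4K^5t\|q\|_\infty .
\]

(b) Let $v=q(\Sigma)\beta$. Then $\|v\|^2=q(0)\beta^Tv+(\pi(\Sigma)\beta)^T\Sigma v\le|q(0)|\|v\|+\|\pi\|_\infty\|q\|_\mu$. Hence $\|v\|^2\le q(0)^2+2\|\pi\|_\infty\|q\|_\mu$.

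(c) Assume $\|q\|_\mu=1$, and put $x=\|q\|_{\mu'}$, $v'=q(\Sigma')\beta'$ and $\Gamma=\Gamma(b)$. We have $q(0)^2\le b^{-2}\le N^2\Gamma$, and $\|q\|_\infty\le2N\Gamma$ by Theorem \ref{th:key}. By (b), both $\|v\|^2$ and $\|v'\|^2$ are at most $3N^3\Gamma(1+x)$. Now
\[
x^2-1=(v'-v)^T(\Sigma'v'+\Sigma v)+v^T(\Sigma'-\Sigma)v' .
\]
Using \eqref{eq:diff}, \eqref{eq:z} and (a), we obtain
\begin{align*}
|x^2-1|&\le2t|q(0)|(\|v\|+\|v'\|)+\|z_q\|(1+x)+t\|v\|\|v'\|\\
&\le(4N^3+N^6/4+3N^3)\,t\,\Gamma\,(1+x).
\end{align*}
Divide by $1+x$ and use $N\ge3$.
\end{proof}

\begin{proposition}\label{p:stab}
Let $w=\omega(N^9t)$.
\begin{enumerate}
\item[(i)] If $b>0$ and $\theta:=N^6t\,\Gamma(b)\le1/10$, then $\|\bar\beta'-\bar\beta\|_\Sigma\le3\theta b$. In particular, $b>w$ implies $\|\bar\beta'-\bar\beta\|_\Sigma\le w/9$.
\item[(ii)] In all cases, $\|\bar\beta'-\beta\|_\Sigma^2\le b^2+w^2+9t$ and $\|\bar\beta'-\bar\beta\|_\Sigma\le3w+3\sqrt t$.
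\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{l:pert}(c), the symmetric form $\langle\cdot,\cdot\rangle_{\mu'}-\langle\cdot,\cdot\rangle_\mu$ has norm at most $2.1\theta$ on $(\Pol,\|\cdot\|_\mu)$. Let $h=r'-r$ be the difference of the two residual polynomials. By \eqref{eq:orth} for both pairs,
\[
0.81\|h\|_\mu^2\le\|h\|_{\mu'}^2=\langle r,h\rangle_\mu-\langle r,h\rangle_{\mu'}\le2.1\,\theta b\|h\|_\mu,
\]
so $\|h\|_\mu\le2.6\,\theta b$. Next, $\bar\beta'-\bar\beta=-h(\Sigma)\beta-z_{r'}$ by \eqref{eq:z}. Lemma \ref{l:pert}(a) and Theorem \ref{th:key} give $\|z_{r'}\|\le\theta\|r'\|_\mu/4\le0.4\,\theta b$. This proves the first claim. If $b>w$, then \eqref{eq:star} gives $\theta\le(w/b)^2/27$, and the second claim follows.

(ii) If $b>w$, then (i) gives the second bound, and also
\[
\|\bar\beta'-\beta\|_\Sigma^2\le(1+3\theta)^2b^2\le b^2+7\theta b^2\le b^2+w^2 .
\]
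Now let $b\le w$. We claim that $b'^2\le b^2+w^2$. This is clear if $b'\le w$. Otherwise, exchange the pairs in Lemma \ref{l:pert}(c). This gives $b\ge(1-\theta')b'$ with $\theta'\le(w/b')^2/27$, whence $b^2\ge b'^2-2\theta'b'^2\ge b'^2-w^2$.

Let $v=\bar\beta'-\beta'$, so that $\|v\|\le1$ by \eqref{eq:HS}. By \eqref{eq:diff},
\[
\|\bar\beta'-\beta\|_\Sigma^2=\|v\|_\Sigma^2+(\beta'-\beta)^T\Sigma(2v+\beta'-\beta)\le b'^2+t+8t .
\]
This proves the first bound. The triangle inequality then gives $\|\bar\beta'-\bar\beta\|_\Sigma\le w+\sqrt{2w^2+9t}$.
\end{proof}

\subsection{Distribution of the noise}

Put
\[
\Delta=\max\big(\|\hat\Sigma-\Sigma\|,\ \|\hat\sigma-\hat\Sigma\beta\|\big),\qquad Z=\Delta/\delta .
\]
Under H.1, every moment of $Z$ is bounded by a constant depending only on its order. Indeed, given $X$, the variable $\|\hat\sigma-\hat\Sigma\beta\|^2$ is a weighted $\chi^2$ with mean $\tau^2\Tr(\hat\Sigma)/n$. In the random design, $\Tr(\hat\Sigma)$ is a weighted $\chi^2$ with mean at most $d$, and Koltchinskii and Lounici \cite{KL} prove that
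\[
\big(\EE\|\hat\Sigma-\Sigma\|^k\big)^{1/k}\le C_k\max\Big(\sqrt{\rho(\Sigma)\Tr(\Sigma)/n},\ \Tr(\Sigma)/n\Big)\le C_k\sqrt{d/n}.
\]
The upper bounds in Theorems \ref{th:main} and \ref{th:rate} use no other property of the distribution.

In the fixed design we also use a sequence form. Let $f=\Sigma^{1/2}\beta$ and $y=(\Sigma^+)^{1/2}\hat\sigma$. Then $y=f+\zeta$, where $\zeta$ is Gaussian white noise of variance $\tau^2/n$ on the range of $\Sigma$. Up to a term free of $v$, we have $\|Y-Xv\|^2/n=\|y-\Sigma^{1/2}v\|^2$. We abbreviate $q(\Sigma)y$ to $qy$. The vectors $\Sigma^{1/2}v$ with $v\in\hat\G$ are exactly the vectors $y-qy$ with $q\in\Pol$ and $q(0)=1$. For such $v$ and $q$,
\begin{equation}\label{eq:seq}
\|v-\beta\|_\Sigma=\|\zeta-qy\|\ge\|qy\|-\|\zeta\| .
\end{equation}

\section{Proof of the results of Section \ref{s:main}}\label{s:proof}

\subsection{Upper bounds for the shifted estimator}\label{s:shift}

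Let $\Sigma'=\hat\Sigma+\gamma I$ and $\beta'=\Sigma'^{-1}\hat\sigma$. A shift does not change a Krylov space, so $\hat\beta^{(\gamma)}=\bar\beta'$. Put $A=1+\Delta+\gamma$ and $B=1+\Delta/\gamma$. Then $\rho(\Sigma')\le A$ and $\|\beta'\|\le\|\Sigma'^{-1}\hat\Sigma\beta\|+\Delta/\gamma\le B$. The pairs $(\Sigma/A,\beta/B)$ and $(\Sigma'/A,\beta'/B)$ are therefore admissible, and their distance is at most $t=2\Delta+\gamma$. Their population PLS vectors are $\bar\beta/B$ and $\hat\beta^{(\gamma)}/B$. Proposition \ref{p:stab}(ii) gives
\[
\|\hat\beta^{(\gamma)}-\beta\|_\Sigma^2\le b^2+M,\qquad\|\hat\beta^{(\gamma)}-\bar\beta\|_\Sigma^2\le18M,\qquad M=AB^2\big(\omega(N^9t)^2+9t\big).
\]

For $\gamma=\delta$, \eqref{eq:om1} yields $M\le C(1+Z)^4(\omega(\delta)^2+\delta)$. Taking expectations and using \eqref{eq:om1} and \eqref{eq:om2} proves all the upper bounds of Theorem \ref{th:rate}.

For $\gamma=N\delta$ and under H.2, we have $t=N\delta(1+2Z/N)$ and
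\[
M\le\Big(1+\frac{2(1+Z)}N\Big)^4\big(N^{20/N}\omega(\delta)^2+9N\delta\big).
\]
The first factor has expectation at most $1+C/N$, and $N\delta\le C\omega(\delta)^2/N$ by \eqref{eq:om2}. Since $1+C/N\le N^{C/N}$, Theorem \ref{th:main}(b) follows.

\subsection{Upper bound in Theorem \ref{th:main}(a)}

The factor $1/4$ comes from the hypercircle idea of Prager and Synge \cite{PS}. If $q\in\Pol$ and $q(0)=1$, then $\langle r,q-r\rangle_\mu=0$ by \eqref{eq:orth}. Equivalently,
\begin{equation}\label{eq:circle}
\big\|\bar\beta-\big(\beta-\tfrac12q(\Sigma)\beta\big)\big\|_\Sigma=\|r-q/2\|_\mu=\tfrac12\|q\|_\mu .
\end{equation}
When $\bar\beta$ is unstable, we estimate the center of such a sphere instead.

\paragraph{The estimator.}
Let $\Sigma'=\hat\Sigma/\max(1,\rho(\hat\Sigma))$, and let $\beta'$ be the least-norm minimizer of $\|\Sigma'v-\hat\sigma\|$ over $\|v\|\le1$. This pair is admissible. It is at distance at most $4\Delta$ from $(\Sigma,\beta)$, because $\|\Sigma'-\hat\Sigma\|\le\Delta$, $\|\sigma'-\hat\sigma\|\le\|\Sigma'\beta-\hat\sigma\|\le2\Delta$ and $\|\hat\sigma-\sigma\|\le2\Delta$. Put
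\[
t=N\delta,\qquad s=N^6t,\qquad w=\omega(N^9t),\qquad m=(1+1/N)w^2+2s^2 .
\]
By \eqref{eq:om2}, $s+\sqrt t\le Cw/N$, so $\sqrt m\le(1+C/N)w$.

If $b'>w$, set $\tilde\beta=\bar\beta'$. Otherwise, let $q$ be the polynomial constructed in Lemma \ref{l:stable} for $\mu'$ and the parameter $s$, so that $\|q\|_{\mu'}^2+s^2\|q\|_\infty^2\le m$. In this case set $v'=q(\Sigma')\beta'$ and $\tilde\beta=\beta'-v'/2$. Lemma \ref{l:pert}(b) gives
\begin{equation}\label{eq:vprime}
t\|v'\|^2\le t+m/N^4 .
\end{equation}

\paragraph{On the event $4\Delta\le t$.}
Suppose that $b'>w$. Proposition \ref{p:stab}(i), with the pairs exchanged, gives $\|\bar\beta'-\bar\beta\|_{\Sigma'}\le w/9$. Since $\|\bar\beta'-\bar\beta\|\le4$ by \eqref{eq:HS}, we get $\|\tilde\beta-\bar\beta\|_\Sigma\le w/9+4\sqrt t$.

Suppose that $b'\le w$, and let $v=q(\Sigma)\beta$. By \eqref{eq:diff}, \eqref{eq:z} and Lemma \ref{l:pert}(a), $\|v-v'\|_\Sigma\le2\sqrt t+\sqrt m/(8N)$. By \eqref{eq:vprime}, $\|v'\|_\Sigma^2\le m+t+m/N^4$. Then \eqref{eq:circle} gives
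\[
\|\tilde\beta-\bar\beta\|_\Sigma\le\tfrac12\|v'\|_\Sigma+\|v-v'\|_\Sigma+\|\beta-\beta'\|_\Sigma\le\tfrac12(1+1/N)\sqrt m+5\sqrt t .
\]
In both cases, $\|\tilde\beta-\bar\beta\|_\Sigma\le(1+C/N)w/2$.

\paragraph{On the event $4\Delta>t$.}
Proposition \ref{p:stab}(ii), at distance $4\Delta$, gives $\|\bar\beta'-\bar\beta\|_\Sigma\le C(1+Z)w$. If $b'\le w$, we also have $\|\tilde\beta-\bar\beta'\|_{\Sigma'}^2\le m/4$ by \eqref{eq:circle}, and $\|\tilde\beta-\bar\beta'\|\le1+\|v'\|/2$ by \eqref{eq:HS}. As $\Delta\le Zt$, \eqref{eq:vprime} gives $\|\tilde\beta-\bar\beta'\|_\Sigma^2\le C(1+Z)w^2$. The event thus contributes at most
\[
Cw^2\,\EE\big[(1+Z)^2\mathbf 1_{\{4Z>N\}}\big]\le Cw^2/N
\]
to the risk. Altogether, $\EE\|\tilde\beta-\bar\beta\|_\Sigma^2\le(1+C/N)w^2/4$, and $w\le N^{10/N}\omega(\delta)$ by \eqref{eq:om1}. \qed

\subsection{A least favorable design}\label{s:design}

Assume $K<d$. Define $u>0$ by $e^{-Nu}=\delta/N^2$, and put
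\[
w=\frac1{N\cosh u}=\omega(\delta/N^2)\ge N^{-2/N}\omega(\delta).
\]
For $1\le j\le K$, let $\varphi_j=j\pi/N$, $x_j=Nw\cos\varphi_j$ and $\lambda_j=x_j^2$. Let $\lambda_0=1$. The Lagrange coefficients $\ell_0,\dots,\ell_K$ are defined by
\begin{equation}\label{eq:lagr}
q(0)=\sum_{j=0}^K\ell_jq(\lambda_j)\qquad(q\in\Pol),
\end{equation}
and $\ell_j$ has the sign of $(-1)^{K-j}$. The points $\pm x_j$ are the zeros of $U_{2K}(x\cosh u)$. The formula $U_{2K}(\cos\varphi)=\sin(N\varphi)/\sin\varphi$ therefore gives
\begin{equation}\label{eq:ell}
|\ell_0|=\frac{\sinh u}{\sinh Nu}\le\min\Big(\frac1N,e^{-2Ku}\Big),\qquad
|\ell_j|=\frac1{1-\lambda_j}\cdot\frac{2\sin^2\varphi_j}{N\cos\varphi_j}\quad(j\ge1).
\end{equation}
Let $S=\sum_{j\ge1}|\ell_j|/x_j$. Apply \eqref{eq:lagr} to the polynomial defined by $q(x^2)=(-1)^Kw\,T_N(x\cosh u)/x$. It satisfies $q(0)=1$, and $q(\lambda_j)$ has the sign of $\ell_j$. We find
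\begin{equation}\label{eq:S}
w\big(S+|\ell_0|\cosh Nu\big)=1,\qquad\text{hence}\quad wS=1-\frac{\tanh u}{N\tanh Nu}\ge\frac23 .
\end{equation}

Let $m=d-K$ and $\Sigma=\diag(\lambda_1,\dots,\lambda_K,I_m)$, padded with zeros if $p>d$. Then $\rho(\Sigma)=1$, and $\Sigma$ has rank $d$ and trace at most $d$. It is the Gram matrix of a fixed design because $d\le n$. We call the $m$ coordinates with eigenvalue $1$ the \emph{leading block}.

For $1\le j\le K$, choose $\beta_j>0$ with $\beta_j^2=w^2S|\ell_j|/x_j$. With $f_j=x_j\beta_j$, we have
\begin{equation}\label{eq:f}
\sum_{j=1}^K\beta_j^2=w^2S^2,\qquad\sum_{j=1}^K\frac{\ell_j^2}{f_j^2}=\frac1{w^2},\qquad f_j\ge\frac{2w}N .
\end{equation}
The last bound follows from $f_j^2\ge2w^3S\sin^2\varphi_j$, \eqref{eq:S} and $\sin\varphi_j\ge2/N$. Finally, put $h=w|\ell_0|$. As $w\le2e^{-u}/N$, \eqref{eq:ell} gives $h\le2\delta/N^3$. Since $d/m\le K+1\le N^2/4$,
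\begin{equation}\label{eq:h}
\frac{nh^2}{m\tau^2}\le N^{-4}.
\end{equation}

\subsection{Lower bounds in Theorems \ref{th:main} and \ref{th:rate}}

\paragraph{Estimation.}
Give the coordinates of $\beta$ in the leading block the values $\pm h/\sqrt m$. Then $\|\beta\|^2=w^2(S^2+\ell_0^2)\le1$ by \eqref{eq:S}. Whatever the signs, the residual polynomial minimizes
\[
h^2q(1)^2+\sum_{j=1}^Kf_j^2q(\lambda_j)^2\quad\text{subject to}\quad\sum_{j=0}^K\ell_jq(\lambda_j)=1 .
\]
The $K+1$ values $q(\lambda_j)$ are otherwise free, so by \eqref{eq:f},
\[
r(1)=\frac{\ell_0/h^2}{\ell_0^2/h^2+w^{-2}}=\frac1{2\ell_0}.
\]
On the leading block, $\bar\beta_i=(1-r(1))\beta_i$. These coordinates have a common modulus $a$, with
\[
ma^2=w^2(\ell_0-1/2)^2\ge w^2(1/2-1/N)^2 .
\]

We now follow Assouad's method \cite{Tsy}. In either design, changing one sign gives two laws $\PP_+$ and $\PP_-$ with Kullback--Leibler divergence $2nh^2/(m\tau^2)$. By \eqref{eq:h} and Pinsker's inequality, their total variation distance is at most $N^{-2}$. Every statistic $V$ therefore satisfies
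\[
\tfrac12\EE_+(V-a)^2+\tfrac12\EE_-(V+a)^2\ge a^2\int\min(d\PP_+,d\PP_-)\ge a^2(1-N^{-2}).
\]
Averaging over the signs and summing over the block gives
\[
\Rest\ge(1-N^{-2})(1-2/N)^2\,\frac{w^2}4\ge N^{-C/N}\frac{\omega(\delta)^2}4 .
\]
Only $K<d$ and $\delta\le1$ were used. This completes Theorem \ref{th:main}(a) and, with \eqref{eq:om1}, Theorem \ref{th:rate}.

\paragraph{Prediction.}
Now take $\beta=0$ on the leading block, in the fixed design. Then $\mu$ has exactly $K$ atoms, so $\dim\G=K$ and $\beta\in\G$. Let $H$ be the norm of $\zeta$ on the leading block, and consider the event
\[
\|\zeta\|\le N\delta\quad\text{and}\quad H\ge Nh .
\]
The first condition fails with probability at most $N^{-2}$, by Markov's inequality. The second fails with probability at most $\sqrt e/N$, by \eqref{eq:h} and the Chernoff bound $\PP(\chi_m^2\le mx)\le(xe^{1-x})^{m/2}\le\sqrt{ex}$ for $x\le1$. The event thus has probability at least $1-2/N$.

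By \eqref{eq:om1} and H.2, $\delta/w\le N^{5/3}\delta^{2/3}\le N^{-5}$. On the event, we therefore have $\|\zeta\|\le wN^{-4}$ and, by \eqref{eq:f}, $y_j\ge(1-N^{-3}/2)f_j$ for $j\le K$. For $q\in\Pol$ with $q(0)=1$, \eqref{eq:lagr} and Cauchy--Schwarz give
\[
1\le\|qy\|^2\Big(\sum_{j=1}^K\frac{\ell_j^2}{y_j^2}+\frac{\ell_0^2}{H^2}\Big)\le\frac{\|qy\|^2}{w^2}\big(1+2N^{-2}\big).
\]
By \eqref{eq:seq}, every $v\in\hat\G$ then satisfies $\|v-\beta\|_\Sigma\ge w(1-N^{-2}-N^{-4})\ge w(1-1/N)$. The expectation in Theorem \ref{th:main}(c) is at least $(1-2/N)(1-1/N)^2w^2\ge N^{-C/N}\omega(\delta)^2$. \qed

\subsection{Proof of Proposition \ref{p:more}}

Let $s=\tau/\sqrt n$ and $w=s^{1/N}/(5L)$. Put $\lambda_j=(Nw\cos\varphi_j)^2<1$ for $1\le j\le K$. Take
\[
\Sigma=\diag(\lambda_1,\dots,\lambda_K,\xi_0,\dots,\xi_L),
\]
padded with zeros, where the $\xi_i$ are the zeros of $T_{L+1}(2\lambda-1)$. Its rank and its trace are at most $3L\le d$. Take $f_j=w$ for $j\le K$ and $\beta=0$ elsewhere, so that $\beta\in\G$. The identity $\sum_{j\le K}\cos^{-2}\varphi_j=(N^2-1)/2$ shows that $\|\beta\|\le1$.

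Consider the event where $\|\zeta\|\le w/10$ and where the $L+1$ coordinates of $\zeta$ attached to the $\xi_i$ all exceed $s/(4L+4)$ in modulus. Its complement has probability at most $7500L^3s^{4/3}+1/5$, which is at most $1/2$ if $c$ is small enough.

On this event, let $q$ have degree at most $L$, with $q(0)=1$. By \eqref{eq:cheb}, $\|q\|_\infty\le12L\|qy\|/s$. Interpolate $q$ at $\lambda_1,\dots,\lambda_K$ and evaluate at $0$. The Lagrange coefficients have moduli $2\sin^2\varphi_j/(N\cos\varphi_j)$, so their squares sum to at most $2$. Since $\prod_j\lambda_j=(Nw/2)^{2K}$, \eqref{eq:markov} bounds the interpolation error by
\[
\frac{(NwL)^{2K}}{(2K)!}\|q\|_\infty\le(5wL)^{2K}\|q\|_\infty=\frac s{5wL}\|q\|_\infty .
\]
Hence
\[
1\le\frac{\sqrt2}{0.9\,w}\|qy\|+\frac{12}{5w}\|qy\|\le\frac4w\|qy\| .
\]
Inequality \eqref{eq:seq}, with $L$ in place of $K$, gives $\|v-\beta\|_\Sigma\ge w/4-w/10$. \qed

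\section{Proof of Theorem \ref{th:ridge}}\label{s:proofridge}

\subsection{The PLS estimator}

Let $\hat r$ minimize $\|qy\|$ over $q\in\Pol$ with $q(0)=1$. Then $\Sigma^{1/2}(\hat\beta-\bar\beta)=\zeta-(\hat ry-rf)$. Put $t=\|\zeta\|$ and $w=\omega(N^3t)$.

If $b\le w$, the polynomial $q$ of Lemma \ref{l:stable} gives $\|\hat ry\|\le\|q\|_\mu+t\|q\|_\infty\le C(w+t)$, while $\|rf\|=b\le w$.

If $b>w$, put $\theta=2Nt\,\Gamma(b)$. By \eqref{eq:star}, $\theta\le1/4$ and $\theta b\le w$. By Theorem \ref{th:key}, $\|q\zeta\|\le\theta\|q\|_\mu$ for all $q\in\Pol$. Thus $(1-\theta)\|\hat r\|_\mu\le\|\hat ry\|\le\|ry\|\le(1+\theta)b$, and $\|\hat r\|_\mu\le2b$. The normal equations give $\|\hat ry\|^2=\langle\hat ry,ry\rangle$ and $\|rf\|^2=\langle rf,\hat rf\rangle$. Since polynomials in $\Sigma$ commute,
\[
\|\hat ry-rf\|^2=\langle\hat r\zeta,r\zeta\rangle\le2\theta^2b^2\le2w^2 .
\]

In both cases, $\|\hat\beta-\bar\beta\|_\Sigma\le C(\omega(t)+t)$. Finally, $\omega(t)\le(1+t/\delta)\omega(\delta)$, and $\EE t^2\le\delta^2$ when $\mathrm{rank}(X)\le d$. This proves (a). \qed

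\subsection{The Ridge PLS estimator}

With $x$ as in \eqref{eq:alpha}, Proposition A.3 of \cite{CGM} states that, with probability at least $1-\eta$,
\[
(\hat\sigma-\sigma)^T\Sigma^{i-1}(\hat\sigma-\sigma)\le(1+2\sqrt x+2x)\frac{\tau^2}n\Tr(\Sigma^i)\qquad(1\le i\le2K).
\]
We work on this event, where $\|\Sigma^i\zeta\|^2\le\zeta^T\Sigma^i\zeta\le\alpha_i/(16K)$ for $1\le i\le K$.

For $h=\sum_ih_i\lambda^i\in\Pol$, write $|h|_\alpha^2=\sum_{i\ge1}\alpha_ih_i^2$, with associated form $\langle\cdot,\cdot\rangle_\alpha$. If $h(0)=0$, then
\begin{equation}\label{eq:three}
\|h\zeta\|\le\tfrac14|h|_\alpha,\qquad
|\langle\zeta,h\zeta\rangle|\le\sqrt{\alpha_1}\,|h|_\alpha,\qquad
|\langle\zeta,hf\rangle|\le\alpha_1^{1/4}\sqrt{\|h\|_\mu|h|_\alpha}.
\end{equation}
The first two bounds follow from Cauchy--Schwarz and $\alpha_i\le\alpha_1$. For the third, work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$:
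\[
\langle\zeta,hf\rangle^2\le\sum_jh(\lambda_j)^2|\zeta_jf_j|\cdot\sum_j|\zeta_jf_j|\le\|hf\|\,\|h\zeta\|\,\|\Sigma^{1/2}\zeta\|\,\|\beta\| .
\]

Let $q$ be given by Lemma \ref{l:stable} with $t=7^K\sqrt{\alpha_1}$. By \eqref{eq:cheb}, $|q|_\alpha\le t\|q\|_\infty$. By \eqref{eq:orth}, $\|q-r\|_\mu^2=\|q\|_\mu^2-b^2$. The hypothesis gives $t^2\le\sqrt{\alpha_1}\le N^{-2}$. With \eqref{eq:om1} and \eqref{eq:om2}, we obtain
\begin{equation}\label{eq:W}
W^2:=\|q-r\|_\mu^2+|q|_\alpha^2+\sqrt{\alpha_1}\le\omega(N^3t)^2+3\sqrt{\alpha_1}\le C\omega(\sqrt{\alpha_1})^2 .
\end{equation}

By \eqref{eq:ridge}, $\Sigma^{1/2}\hat\beta_\alpha=y-\hat ry$, where $\hat r$ minimizes $\|\hat ry\|^2+|\hat r|_\alpha^2$ over $\Pol$ under $\hat r(0)=1$. Put $h=\hat r-q$ and $V^2=\|h\|_\mu^2+|h|_\alpha^2$. The first-order condition reads
\[
\|hy\|^2+|h|_\alpha^2=-\langle qy,hy\rangle-\langle q,h\rangle_\alpha .
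\]
The left side is at least $\frac12\|hf\|^2-\|h\zeta\|^2+|h|_\alpha^2\ge V^2/2$. On the right side, \eqref{eq:orth} and commutation give
\[
\langle qy,hy\rangle=\langle q-r,h\rangle_\mu+2\langle q\zeta,hf\rangle+\langle q\zeta,h\zeta\rangle .
\]
Write $q\zeta=\zeta+(q-1)\zeta$, and apply \eqref{eq:three} to $h$ and to $q-1$. The right side of the first-order condition is then at most $CVW$, so $V\le CW$. Finally,
\[
\|\hat\beta_\alpha-\bar\beta\|_\Sigma=\|(1-\hat r)\zeta-(\hat r-r)f\|\le\tfrac14(W+V)+W+V\le CW .
\]
Since $\alpha_1\le80K\ln(6K)\ln(e/\eta)\,\delta^2$, \eqref{eq:W} and \eqref{eq:om1} prove (b). \qed

\end{document}
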